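# Stacked Softmaxes Compound the One-Third Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax that learns a peaked distribution has a loss decaying as $t^{-1/3}$, and it has been proposed that this exponent survives when a network contains many such softmaxes. We prove that under stochastic gradient descent (SGD) it does not. In a teacher–student model of $k$ stacked attention layers, each added layer divides the exponent by three. For every constant learning rate, batch size and reasonable loss, almost every run that converges has time-averaged loss of order $t^{-3^{-k}}$. Counting back from the output, logit magnitudes grow with exponents $1/3,\ 4/9,\ 13/27,\dots$ The cause is a rare event, a near-tie in two consecutive layers, which is negligible in the loss but dominates the gradient noise. We also prove that convergence occurs, in one class of models from every initialization. For $k\ge2$, no bounded learning rate schedule has an exponent above $1/4$. Clipping the backpropagated signal restores the exponent $1/3$ at every depth.

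## 1 Introduction

The loss of large language models (LLMs) falls as a power of the amount of training (Kaplan et al., 2020; Hoffmann et al., 2022). One explanation needs no power law in the data. A softmax with logit scale $\beta$ misses a one-hot target by about $1/\beta$, and gradient training then gives $\beta\sim t^{1/3}$ (Liu et al., 2026a). For a single softmax, the exponent is the same with and without SGD noise (Kühn et al., 2026).

Liu, Kangaslahti and Gore (2026b) carried this mechanism to hidden softmaxes and identified attention as its likely source in LLMs. They argue that each peaked softmax adds a term $t^{-1/3}$ to the loss and that interactions between softmaxes are of higher order. Their argument uses gradient flow and a student aligned with its teacher, and they leave gradient noise open. Since actual training is stochastic, we ask:

> **Question:** When peaked softmaxes feed into one another and are trained by SGD, what is the scaling exponent?

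We find that the interactions decide the answer. A sharp softmax amplifies the gradient noise of the layer before it. The noise makes that layer sharper still, so the effect compounds.

> **Contributions**
>
> - With $k$ stacked attention layers, the loss exponent of SGD is $3^{-k}$. We obtain the exponents of every layer, in finite dimension and discrete time.
> - The exponents hold on almost every convergent run, and we prove that such runs occur.
> - Bounded learning rate schedules cannot recover $1/3$, while clipping does.

Section 2 defines the model, Section 3 explains the mechanism, and Section 4 treats remedies. Sections 5 and 6 cover related works and limitations. Appendix A contains the formal statements and complete proofs.

## 2 Toy model

The task is $k$-hop retrieval, in which the value retrieved by one layer is the query of the next. An input consists of a uniform unit vector $h_0\in\mathbb R^r$ and a context of $d$ tokens for each layer. The keys $K_\ell\in\mathbb R^{d\times m}$ have standard normal entries. The values are the columns of a uniformly random orthonormal frame $V_\ell\in\mathbb R^{r\times d}$. All of these are independent. The student computes

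$$
z_\ell=K_\ell W_\ell h_{\ell-1},\qquad q_\ell=\mathrm{Softmax}(z_\ell),\qquad h_\ell=\frac{V_\ell q_\ell}{|V_\ell q_\ell|},\qquad \ell=1,\dots,k .
$$

The query–key matrices $W_\ell\in\mathbb R^{m\times r}$ are trained. The teacher has fixed matrices $W_\ell^*$ with orthonormal columns and uses hard attention:

$$
y_\ell=\arg\max K_\ell W^*_\ell h^*_{\ell-1},\qquad h^*_\ell=V_\ell e_{y_\ell},\qquad h_0^*=h_0 .
$$

In the **full model**, $W_\ell$ is any matrix. In the **tied model**, a key has $n$ channels of dimension $r$, and student and teacher have the form $w\otimes I_r$ with $w\in\mathbb R^n$.

The test loss is

$$
L=\mathbb E\sum_{\ell=1}^k D(q_\ell,y_\ell).
$$

The main example is the mean squared error (MSE), $D(q,y)=|q-e_y|^2$. If each layer writes $V_\ell q_\ell$ to its own block of a residual stream, this $L$ is the squared error between the final streams of student and teacher. More generally, $D$ can be any reasonable loss (Definition 2).

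We train by $W_\ell(t+1)=W_\ell(t)-\eta G_\ell(t)$, where $G_\ell(t)$ is the gradient averaged over $B$ fresh samples. Matrices carry the inner product $\langle A,A'\rangle=\mathrm{tr}(A^\top A')/r$, so $\|W_\ell^*\|=1$.

> **Key quantities**
>
> - The **coldness** $\beta_\ell=\|W_\ell\|$ is the standard deviation of the logits.
> - The **misalignment** $\theta_\ell$ is the angle between $W_\ell$ and $W^*_\ell$.
> - The **layer error** is $x_\ell=\theta_\ell+1/(1+\beta_\ell)$. The loss is within constant factors of $\sum_\ell x_\ell$.

For an aligned student the loss is thus of order $\sum_\ell1/\beta_\ell$, and the argument of Liu et al. (2026b) predicts the exponent $1/3$ at every depth. SGD behaves differently.

> **Result 1: Each layer divides the exponent by three (informal Theorem 1)**
>
> Fix any learning rate, batch size and initialization. On almost every run with $L(t)\to0$,
> $$\frac1t\sum_{t'\le t}L(t')\asymp t^{-3^{-k}},$$
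> and the $j$-th layer from the output has coldness of order $t^{(1-3^{-j})/2}$.

The average is not produced by rare spikes. The loss is this large at a positive fraction of steps, and it is at most $t^{-3^{-k}+o(1)}$ at all steps.

| Depth $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Loss exponent | 1/3 | 1/9 | 1/27 | 1/81 |
| Coldness exponent of the first layer | 1/3 | 4/9 | 13/27 | 40/81 |

## 3 Toy model analysis

This section gives the heuristic picture behind the proofs.

A cold softmax passes a gradient only when its top two logits nearly tie, which has probability about $1/\beta_\ell$. That gradient is almost orthogonal to $W_\ell$, because rescaling does not change which logit is largest. Each step therefore adds roughly its squared length to $\beta_\ell^2$. In the last layer a tie gives a step of order one, so $\mathrm d\beta_k^2/\mathrm dt\sim1/\beta_k$ and $\beta_k\sim t^{1/3}$.

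Now let layers $\ell$ and $\ell+1$ tie on the same sample. This has probability $1/(\beta_\ell\beta_{\ell+1})$, so it is indeed a higher-order term in the loss. However, the gradient of layer $\ell$ is then multiplied by $W_{\ell+1}$ and has size $\beta_{\ell+1}$. We call such a step a **kick**. Kicks dominate the second moment of the gradient:

$$
\frac{\mathrm d\beta_\ell^2}{\mathrm dt}\sim\frac{\beta_{\ell+1}^2}{\beta_\ell\beta_{\ell+1}},\qquad\text{so}\qquad \beta_\ell^3\sim t\,\beta_{\ell+1}.
$$

This recursion generates $1/3,\ 4/9,\ 13/27,\dots$ A tie in three consecutive layers would give a still larger step. But $1/3+4/9+13/27>1$, so triple ties occur only finitely often and the recursion closes.

The extra coldness comes with misalignment. The overlap with the teacher grows at rate $x_\ell/\beta_\ell$, and it must keep up with $\beta_\ell$. This forces $x_\ell\sim\beta_\ell^2/t$. The first layer is the coldest, so it has the largest error and sets the loss exponent.

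Result 1 concerns convergent runs, so we also show that these occur.

> **Result 2: Convergence (informal Theorem 2)**
>
> In both models, for every loss, learning rate and batch size, suitable initializations give $L(t)\to0$ with probability arbitrarily close to one. In the tied model with MSE and $n\ge2+C_dB/\eta$, it holds almost surely from every initialization.

## 4 Recovering one-third scaling

A smaller learning rate shrinks the kicks, but it also slows the growth of coldness. The two effects cannot be balanced at exponent $1/3$. Clipping the signal that each layer passes back works differently, because it suppresses kicks and leaves ordinary ties alone.

> **Result 3: Schedules fail and clipping succeeds (informal Theorems 1–3)**
>
> For $k\ge2$, no bounded learning rate schedule achieves $L(t)=O(t^{-\gamma})$ with $\gamma>1/4$, even if it depends on the layer and on the past. With the backward signal clipped at any fixed radius, Result 2 still holds, and convergent runs have $\beta_\ell\asymp t^{1/3}$ and time-averaged loss of order $t^{-1/3}$ at every depth.

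In this model, the picture of independent bottlenecks proposed by Liu et al. (2026b) is therefore correct for clipped SGD and incorrect for plain SGD.

## 5 Related works

The closest works are those on the one-third law. Liu et al. (2026a) derived it for an aligned output softmax. Liu et al. (2026b) showed that the $1/\beta$ loss holds for a broad class of losses, and we adapt their loss class and their expansion near ties. Kühn et al. (2026) treated one softmax under SGD in the high-dimensional limit, following the perceptron analysis of Biehl and Riegler (1994). Lee et al. (2026) found, for one softmax and several optimizers, that twice the coldness exponent plus the misalignment exponent equals one. Our exponents obey this relation in every layer. To our knowledge, the recursion between layers and the resulting exponents are new. Depth can have the opposite effect in linear networks (Watanabe et al., 2026).

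Several ingredients are known. Comparing overlap growth with norm growth is the perceptron argument of Novikoff (1962). Norm growth from orthogonal gradients appears in Arora et al. (2019), and Merrill et al. (2021) relate norm growth to saturated attention. Suh et al. (2022) observed that gradients through nearly discontinuous maps are dominated by rare samples. Clipping goes back at least to work on recurrent networks (Pascanu et al., 2013), and we clip backpropagated derivatives in the spirit of Graves (2013). Zhang et al. (2020) measured heavy-tailed gradient noise in attention models and analyzed clipping under a heavy-tail assumption. Here training itself generates the large gradients.

## 6 Discussion

For one softmax, gradient noise changes only the constant in the loss scaling law. For stacked softmaxes it changes the exponent. An explanation of one-third scaling in deep attention networks therefore has to account for how the optimizer handles rare large gradients.

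Our results have limitations. The model has Gaussian keys, independent contexts, untrained values, merged query–key matrices and a hard teacher. The loss must have a bounded derivative in $q$, which excludes unsmoothed cross-entropy. Convergence from every initialization is proved only in the case stated in Result 2. The bound $1/4$ concerns a single run, and we do not prove that it is attained. Adam and global-norm clipping are not covered.

The results are also asymptotic, and we report no experiments. Heuristically, kicks matter once $\eta\beta_{\ell+1}/B$ exceeds a dimension-dependent constant, so a large batch can hide them for a long time. A direct test would train with small batches and compare logit growth across layers, with and without clipping.

## References

- S. Arora, Z. Li, K. Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
- M. Biehl, P. Riegler (1994). On-line learning with a perceptron. *Europhysics Letters* 28.
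- A. Graves (2013). Generating sequences with recurrent neural networks. arXiv:1308.0850.
- P. Hall, C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- J. Hoffmann et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
- J. Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- M. Kühn, Y. Thelge, B. Rosenow (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- H. Lee, M. Basil, Y. Liu, J. Gore (2026). Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745.
- Y. Liu, Z. Liu, C. Pehlevan, J. Gore (2026a). Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
- Y. Liu, S. Kangaslahti, J. Gore (2026b). Emergent one-third scaling law as attention tries to concentrate. arXiv:2609.32100.
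- W. Merrill et al. (2021). Effects of parameter norm growth during transformer training. arXiv:2010.09697.
- A. Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- R. Pascanu, T. Mikolov, Y. Bengio (2013). On the difficulty of training recurrent neural networks. *ICML*.
- H. Robbins, D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*.
- H. J. Suh, M. Simchowitz, K. Zhang, R. Tedrake (2022). Do differentiable simulators give better policy gradients? *ICML*.
- T. Watanabe, R. Karakida, J. Teramae (2026). Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.
- J. Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.

## Appendix A: Theory

### A.1 Setup

**Definition 1 (Problem setup).** We use the model of Section 2 with $r\ge d\ge2$. The full model has $m\ge\max(r,4)$, and the tied model has $m=nr$ with $n\ge3$. Let $J_\ell=\mathrm{diag}(q_\ell)-q_\ell q_\ell^\top$. For $A$ in the weight space, the one-sample gradient $g_\ell$ is given by

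$$
\langle g_\ell,A\rangle=\delta_\ell\cdot K_\ell Ah_{\ell-1},\qquad
\delta_\ell=J_\ell\big(\nabla D(q_\ell,y_\ell)+\sigma_\ell\big),\qquad
\sigma_\ell=\Big(\frac{\partial z_{\ell+1}}{\partial q_\ell}\Big)^{\!\top}\delta_{\ell+1},\tag{1}
$$

with $\sigma_k=0$. *Plain SGD* uses (1). *Clipped SGD* projects each $\sigma_\ell$ onto a ball of fixed radius about the origin during the recursion.

**Definition 2 (Reasonable loss).** The function $D(q,y)\ge0$ is continuously differentiable in $q$ on the closed simplex, is invariant under relabeling the tokens, and vanishes exactly at $q=e_y$.

We write $\mathcal C=\{L(t)\to0\}$. The index of the layer under study is usually dropped. Put

$$
\bar\beta=1+\beta,\qquad b=\langle W,W^*\rangle,\qquad U=W-bW^*,
$$

with $\theta=\pi/2$ when $W=0$.

A layer is **terminal** if $\ell=k$ or if SGD is clipped. For a terminal layer put $\hat g=g$. For any other layer, let $\hat g$ be the gradient of the losses of layers $\ell$ and $\ell+1$ only. The batch average of $\hat g$ is $\hat G$.

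Fix a sufficiently small $\theta_0=\theta_0(d,r)>0$. Weights are **regular** if the model is tied or if all $\theta_\ell\le\theta_0$. Let $\theta(h)$ be the angle between $Wh$ and $W^*h$. Since $\|W-\beta W^*\|_{\rm op}\le\sqrt r\beta\theta$, regular weights satisfy $\beta/2\le|Wh|\le2\beta$ and $\theta(h)\le C\theta$ for all unit $h$. In the tied model, $|Wh|=\beta$ and $\theta(h)=\theta$.

Constants $c,C>0$ do not depend on the weights or on $t$, and $c_d,C_d$ depend only on $d$. Along a run, the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to large $t$ and allow random constants. We write $\sum^t$ for a sum over steps up to $t$, and $\mathbb E_t$ for expectation given everything before batch $t$.

We use three standard facts (Hall and Heyde, 1980, Chapter 2; Robbins and Siegmund, 1971). In them, $X_t$ is determined by batches up to $t$, while $n_t$ and $Z_t$ are determined by batches before $t$.

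- **(T1)** If $X_t\ge0$ and $\sum\mathbb E_tX_t<\infty$, then $\sum X_t<\infty$. For indicators the converse also holds.
- **(T2)** Let $0<n_t\uparrow\infty$. If $\sum\mathbb E_t|X_t|/n_t<\infty$, then $\sum^t|X|=o(n_t)$. If $\sum\mathbb E_tX_t^2/n_t^2<\infty$, then $\sum_{t'\le t}(X_{t'}-\mathbb E_{t'}X_{t'})=o(n_t)$.
- **(T3)** If $Z_t\ge0$ and $\sum(\mathbb E_tZ_{t+1}-Z_t)_+<\infty$, then $Z_t$ converges to a finite limit.

Each conclusion holds almost surely on the event where its hypothesis holds. We can therefore apply these facts on $\mathcal C$ without conditioning on it. We often use that $\sum(n_t-n_{t-1})/n_t^p<\infty$ for $p>1$.

### A.2 Low-temperature estimates

Fix the weights and a layer. Its query $h=h_{\ell-1}$ is uniform on the sphere. Let $\psi=\psi_\ell$ be the angle between $h$ and $h^*=h^*_{\ell-1}$. Then $\psi_1=0$, and

$$
\cos\psi_{\ell+1}=(q_\ell)_{y_\ell}/|q_\ell|\ge0,\qquad\psi_{\ell+1}\le C|q_\ell-e_{y_\ell}|.
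$$

Let $s=|Wh|$, and let $\phi$ be the angle between $Wh$ and $W^*h^*$. Given the inputs of the earlier layers,

$$
z=s\epsilon,\qquad y=\arg\max(\epsilon\cos\phi+\zeta\sin\phi),\tag{2}
$$

where $\epsilon,\zeta\in\mathbb R^d$ are independent standard normal vectors. The angles $\phi,\psi,\theta(h)$ satisfy the triangle inequalities. In the tied model, $\cos\phi=\cos\theta\cos\psi$.

Let $i_0=\arg\max\epsilon$. Let $\Delta$ be the gap between the two largest entries of $\epsilon$, and $\Delta'$ the gap between the second and third ($\Delta'=\infty$ if $d=2$). The density $\rho$ of $\Delta$ is bounded, continuous and positive on $[0,\infty)$. Put $\chi=(1+|K|)e^{-s\Delta/2}$. Each $\epsilon_i-\epsilon_j$ is a Gaussian coordinate of $K$, so summing over pairs and triples gives, for $p>0$,

$$
\mathbb E\chi^p\le\frac{C_p}{1+s},\qquad \mathbb Ee^{-ps(\Delta+\Delta')}\le\frac{C_p}{(1+s)^2}.\tag{3}
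$$

We also have

$$
v\cdot Jv'=\sum_{i<j}q_iq_j(v_i-v_j)(v'_i-v'_j),\qquad |J|+|Jz|\le Ce^{-s\Delta/2}.\tag{4}
$$

The inequality follows from $q_iq_j\le\exp(-\max(s\Delta,|z_i-z_j|))$.

**Lemma 1 (Derivatives of a layer loss).** *Let $H(q,y)$ be invariant under relabeling and continuously differentiable in $q$. Put $\Lambda=H(e_2,1)-H(e_1,1)$, and let $F(s,\phi)=\mathbb EH(q,y)$ under (2). For $s\ge1$ and $0<\phi<\pi$,*

$$
\partial_sF=O(s^{-2}),\qquad\partial_\phi F=\Lambda\,\omega(\phi)+O\Big(\frac1{s\sin\phi}\Big),
$$

*with constants depending only on $d$ and $\sup|\nabla H|$. Here $\omega=\partial_\phi\mathbb P(i_0\ne y)$ satisfies $c_d(\pi-\phi)^{d-2}\le\omega\le C_d$. In particular, $c_d\phi\le\mathbb P(i_0\neq y)\le C_d\phi$.*

*Proof.* We have $\partial_sF=\mathbb E[z\cdot J\nabla H]/s$, which is $O(s^{-2})$ by (3) and (4).

Let $P_i(\xi)=\mathbb P(i=\arg\max(\xi+\zeta))$ and $\lambda=\cot\phi$, so that $\mathbb P(y=i\mid\epsilon)=P_i(\lambda\epsilon)$. With $\Phi$ the normal distribution function and $j\ne i$, put

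$$
T_{ij}(\xi)=-\partial_jP_i(\xi)=\int\Phi'(v-\xi_i)\Phi'(v-\xi_j)\prod_{l\ne i,j}\Phi(v-\xi_l)\,\mathrm dv .
$$

This is symmetric in $i,j$ and at most $e^{-(\xi_i-\xi_j)^2/4}$. It is at least $c_d$ when $\xi_i,\xi_j\ge\max\xi-1$. Since $P_i$ is invariant under a common shift of $\xi$,

$$
\partial_\phi P_i(\lambda\epsilon)=-\frac1{\sin^2\phi}\sum_{j\ne i}(\epsilon_i-\epsilon_j)T_{ij}(\lambda\epsilon)=O\Big(\frac{1+|\epsilon|}{\sin\phi}\Big).
$$

In $\partial_\phi F=\mathbb E\sum_iH(q,i)\partial_\phi P_i$, replace $q$ by $e_{i_0}$. This changes $H$ by $O(e^{-s\Delta})$, and the expectation by $O(1/(s\sin\phi))$. What remains is $\Lambda\omega$, with

$$
\omega=\frac1{\sin^2\phi}\,\mathbb E\sum_{j\ne i_0}(\epsilon_{i_0}-\epsilon_j)T_{i_0j}(\lambda\epsilon).
$$

The upper bound on $T_{ij}$ gives $\omega\le C_d$. For the lower bound, note that all terms are non-negative. If $\phi\le\pi/2$, restrict to $\frac12\sin\phi\le\Delta\le\sin\phi$, which has probability at least $c_d\sin\phi$. If $\phi>\pi/2$, require also that all entries of $\epsilon$ lie within $\sin\phi$ of each other, which leaves probability at least $c_d\sin^{d-1}\phi$. In both cases the runner-up contributes at least $c_d\sin\phi$ to the sum. ∎

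**Lemma 2 (Loss and layer errors).** *For all weights,*

$$
\mathbb E\sin\theta(h)\ge c\sin\theta,\qquad \mathbb E|q_\ell-e_{y_\ell}|\le C\sum_{j\le\ell}x_j,\qquad c\sum_\ell x_\ell\le L\le C\sum_\ell x_\ell .
$$

*Proof.* The quantity $s\sin\theta(h)$ is the distance from $Uh$ to the line through $W^*h$. Its mean is a seminorm in $U$. If this mean vanishes, then $Uh\parallel W^*h$ for all $h$, so $U$ is a multiple of $W^*$ and hence zero. Equivalence of norms and $s\le\sqrt r\beta$ give the first claim. When $\theta>\pi-\theta_0$ we have $\theta(h)\ge\pi/2$, so $\mathbb E\theta(h)\ge c\theta$ in all cases.

By (3) and Lemma 1,

$$
\mathbb E|q-e_y|\le C(x+\mathbb E\psi),\tag{5}
$$

where the bound is trivial if $\theta>\theta_0$. Induction over the layers gives the second claim and the upper bound on $L$.

If $s\Delta\le1$ or $i_0\ne y$, then $q_y\le1-c$ and $D\ge c$. Hence $L\ge c(1/\bar\beta+\mathbb E\phi)$. Since $\theta(h)\le\phi+\psi$, we get $x_\ell\le C(L+\sum_{j<\ell}x_j)$. Induction completes the proof. ∎

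For a vector $g$ in the weight space put $N(g)=\|g\|+|\langle W,g\rangle|$. Splitting $W^*$ along $W$ gives, for $\beta\ge1$,

$$
|\langle W^*,g\rangle|\le(\sin\theta+1/\beta)N(g)\le2xN(g).\tag{6}
$$

**Lemma 3 (Gradient moments).** *At regular weights the following hold.*

*(a) $\mathbb EN(G)\le C/\bar\beta$.*

*(b) For $p\ge1$, $\mathbb EN(\hat G)^p\le C_p/\bar\beta$ in a terminal layer, and $\mathbb EN(\hat G)^p\le C_p\bar\beta_{\ell+1}^{\,p-1}/\bar\beta$ otherwise.*

*(c) For $\ell\le k-2$, $\mathbb E\|G-\hat G\|^{1/4}\le C\bar\beta^{-1}(\bar\beta_{\ell+1}\bar\beta_{\ell+2})^{-3/4}$.*

*(d) For $\ell<k$, given the inputs of layers up to $\ell$, $\mathbb E|\sigma_\ell|^{1/2}\le C\bar\beta_{\ell+1}^{-1/2}$.*

*Proof.* We have $|\partial z_{j}/\partial q_{j-1}|\le C\beta_j|K_j|$. For plain SGD, the part of $\sigma_\ell$ that comes from the loss of layer $\ell+i$ is therefore at most $C\prod_{j=\ell+1}^{\ell+i}\beta_j\chi_j$. By (4), the corresponding part of $g$ has $N$ at most $C\chi_\ell$ times this product. By (3), the conditional $p$-th moment of $\beta_j\chi_j$ is at most $C_p\bar\beta_j^{\,p-1}$. Integrating the layers from last to first gives (a)–(d).

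For clipped SGD all signals are bounded. Thus $N(g)\le C\chi_\ell$ and $|\sigma_\ell|\le C\beta_{\ell+1}\chi_{\ell+1}$, and (3) applies directly. ∎

**Lemma 4 (Kicks).** *Consider plain SGD and $\ell<k$. Let the weights be regular, with $\beta_j$ sufficiently large for $j>\ell$. Let $G^\perp$ be the component of $G$ orthogonal to $W$ and $W^*$. For suitable constants, the event*

$$
c\beta_{\ell+1}\le\|G^\perp\|\le\|G\|\le C\beta_{\ell+1},
$$

*called a kick, has probability between $c/(\bar\beta\beta_{\ell+1})$ and $C/(\bar\beta\beta_{\ell+1})$.*

*Proof.* We first show that one sample has $|\delta_\ell|\ge c\beta_{\ell+1}$ with probability at least $c/(\bar\beta\beta_{\ell+1})$.

With probability at least $c/\bar\beta$, the top two logits of layer $\ell$, with indices $i,j$, differ by at most one. Condition on such inputs for the layers up to $\ell$. The unit vector $v=q_\ell/|q_\ell|$ then has $v_i,v_j\ge c_d$. Hence $\sin\psi_{\ell+1}\ge c_d$, and so $\sin\phi_{\ell+1}\ge c$ by the choice of $\theta_0$. Also $\dot h=\partial h_\ell/\partial z_{\ell,i}$ is orthogonal to $h_\ell$ and has length $v_i(1-v_i^2)^{1/2}\ge c$. By (1),

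$$
\delta_{\ell,i}=\delta_{\ell+1}\cdot K_{\ell+1}W_{\ell+1}\dot h+O(1).\tag{7}
$$

Put $f(q)=J(q)\nabla D(q,1)$. Since $D(e_1,1)\ne D(e_2,1)$, some interior point of the edge from $e_1$ to $e_2$ has a neighborhood on which $|f|\ge c$. With probability at least $c/\beta_{\ell+1}$, the vector $q_{\ell+1}$ lies in this neighborhood and $|\epsilon_{\ell+1}|\le C$.

Condition on such an $\epsilon_{\ell+1}$. Then $y_{\ell+1}=1$ has probability at least some $c_1>0$. The variable $f(q_{\ell+1})\cdot K_{\ell+1}W_{\ell+1}\dot h$ is Gaussian, with standard deviation

$$
|f|\cdot\mathrm{dist}(W_{\ell+1}\dot h,\ \mathbb RW_{\ell+1}h_\ell)\ge c\beta_{\ell+1}.
$$

By a union bound with suitable constants, three things hold together with probability at least $c_1/2$: the label is $1$, this variable has modulus at least $c\beta_{\ell+1}$, and $|K_{\ell+1}|\le C$. On that event $\delta_{\ell+1}=f+J_{\ell+1}\sigma_{\ell+1}$. The signal $\sigma_{\ell+1}$ is zero if $\ell+1=k$. Otherwise Lemma 3(d) makes it smaller than any prescribed constant with conditional probability at least $1/2$. Now (7) gives the claim.

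Next choose $A$ in the weight space, depending only on this sample's $h$ and $h^*$, such that $\|A\|\le1$, $A\perp W,W^*$, and $e=Ah$ is a unit vector orthogonal to $Wh$ and $W^*h^*$. In the full model take $A=eh^\top$ with $e\perp Wh,W^*h,W^*h^*$. In the tied model take $A=w'\otimes I_r$ with a unit vector $w'\perp w,w^*$.

The vector $\delta_\ell$ depends on $K_\ell$ only through $K_\ell Wh$ and $K_\ell W^*h^*$, so $K_\ell e$ is a standard normal vector independent of $(\delta_\ell,A)$. Given $\delta_\ell$, $A$ and the other samples, $\langle G,A\rangle$ is thus Gaussian with standard deviation $|\delta_\ell|/B$. Therefore $\|G^\perp\|\ge c\beta_{\ell+1}$ has probability at least $c/(\bar\beta\beta_{\ell+1})$.

Finally, Lemma 3(a) gives $\mathbb P(\|G\|\ge M\beta_{\ell+1})\le C/(M\bar\beta\beta_{\ell+1})$. Taking $M$ large completes the lower bound, and $M=c$ gives the upper bound. ∎

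**Lemma 5 (Drift toward the teacher).** *Let $\mu=-\mathbb E\langle W^*,\hat G\rangle$.*

*(a) Suppose $\max_jx_j$ is sufficiently small, and either $\ell=1$ or $\beta_{\ell-1}\ge\beta^{1/2}$. Then*

$$
cx/\beta-C/\beta^2\le\mu\le Cx/\beta .
$$

*In a terminal layer, $\mu\ge cx/\beta$.*

*(b) In the tied model with MSE, if $\beta_j$ is sufficiently large for $j\ge\ell$, then*

$$
\mu\ge c\,\mathbb E[\cos\psi]\,\sin^d\theta/\beta-C/\beta^2 .
$$

*In a terminal layer one can take $C=C_d$.*

*Proof.* We first treat plain SGD. Put $H=D$ if $\ell=k$, and otherwise

$$
H(q,y)=D(q,y)+\mathbb E\big[D(q_{\ell+1},y_{\ell+1})\mid q_\ell=q,\ y_\ell=y\big].
$$

This function is invariant under relabeling, and $|\nabla H|\le C$ by (3). Moreover,

$$
\mu=-\mathbb E[KW^*h\cdot J\nabla H(q,y)].\tag{8}
$$

Equivalently, $-\mu$ is the derivative of $\mathbb EF(s,\phi)$ as $W$ moves in direction $W^*$.

*Part (a).* The upper bound follows from (6) and Lemma 3(b). By (5) with $\psi=0$, we have $\Lambda\ge D(e_2,1)-Cx_{\ell+1}\ge c$, where the second term is absent if $\ell=k$.

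We begin by replacing $y$ in (8) with $\arg\max KW^*h$. The integrand is at most $Cx\chi$. Given the earlier layers, the label changes with probability at most $C\psi$. By (3) and Cauchy–Schwarz, (8) changes by at most

$$
\frac{Cx}\beta\,\mathbb E\min\big(1,\sqrt{\beta\psi}\big).
$$

This is zero for $\ell=1$. Otherwise, with probability tending to one as $\max_jx_j\to0$, layer $\ell-1$ ranks its label first with a logit gap of at least $\beta_{\ell-1}^{1/2}$. In that case $\psi\le C\exp(-\beta^{1/4})$. The change is thus $o(x/\beta)$, and we may take $\psi=0$.

Now $\phi=\theta(h)\le\pi/2$. Moving $W$ along $W^*$ changes $s$ at rate $\cos\phi$ and changes $\phi$ at rate $-\sin\phi/s$. Lemmas 1 and 2 show that the drift is

$$
\Lambda\,\mathbb E\big[\omega(\phi)\sin\phi/s\big]+O(\beta^{-2})\ge c\theta/\beta-C/\beta^2 .
$$

This proves the general lower bound. It also gives the bound $cx/\beta$ when $\|U\|$ exceeds a large constant.

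It remains to show that the drift is at least $c/\beta^2$ when $H=D$ and $\|U\|$ is bounded. Given $h$, write $z=\beta'\epsilon^*+v\zeta$, where $\epsilon^*=KW^*h$, $\zeta$ is an independent standard normal vector, $\beta'=\beta+O(1)$, and $v\ge0$ is bounded. Sort $\epsilon^*$ in decreasing order, so that the label is $1$, and expand (8) by (4). We have $q_j\le\exp(-\beta'(\epsilon_1^*-\epsilon_j^*)+2v|\zeta|)$. By (3), the pairs other than $(1,2)$ contribute $O(\beta^{-3})$.

In the pair $(1,2)$, substitute $\epsilon_1^*-\epsilon_2^*=\xi/\beta'$. Put $D_0(\xi)=D(\mathrm{Softmax}(\xi,0,-\infty,\dots,-\infty),1)$, so that $0<D_0(\xi)\le Ce^{-\xi}$. By dominated convergence, $\beta^2$ times the drift tends to

$$
-\rho(0)\,\mathbb E\int_0^\infty\xi D_0'\big(\xi+v(\zeta_1-\zeta_2)\big)\mathrm d\xi
=\rho(0)\,\mathbb E\int_0^\infty D_0\big(\xi+v(\zeta_1-\zeta_2)\big)\mathrm d\xi>0
$$

along every sequence with $\beta\to\infty$ and $v$ convergent. Compactness gives the uniform bound.

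*Part (b).* Here $D\le2=D(e_2,1)$. If $q_\ell$ is a wrong vertex, then $y_{\ell+1}$ is uniform and independent of $q_{\ell+1}$, so the next layer has loss at least $1-1/d$. Hence $\Lambda\ge1-1/d$.

If $\sin\theta=0$, only $s$ changes and $\mu=O(\beta^{-2})$. Otherwise $\cos\theta$ changes at rate $\sin^2\theta/\beta$. Since $\sin\phi\ge\sin\theta$, Lemma 1 gives

$$
\mu=\frac{\Lambda\Omega}\beta+O(\beta^{-2}),\qquad \Omega=\mathbb E\,\frac{\cos\psi\,\sin^2\theta\ \omega(\phi)}{\sin\phi}\ge c_d\,\mathbb E[\cos\psi]\sin^d\theta .\tag{9}
$$

*Clipped SGD.* Equation (8) now holds with $\nabla H$ replaced by $\nabla D+\bar\sigma(q,y)$, where $\bar\sigma$ is the conditional mean of the clipped signal. By Lemma 3(d), $\sup|\bar\sigma|\le C\bar\beta_{\ell+1}^{-1/2}$. The extra term is therefore $o(x/\beta)$, which proves (a).

For (b), write $KW^*h=\epsilon\cos\theta+\zeta'\sin\theta$. The $\epsilon$ part of the extra term is $o(\beta^{-2})$. For the other part, use

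$$
\mathbb E[\zeta'\mid\epsilon,\zeta,\psi]=\frac{\cos\psi\sin\theta}{\sin\phi}\,\zeta,\qquad \mathbb E[\zeta_j1_{y=i}\mid\epsilon,\psi]=(\partial_jP_i)(\lambda\epsilon).
$$

It equals

$$
\mathbb E\,\frac{\cos\psi\sin^2\theta}{\sin\phi}\sum_{i\ne j}T_{ij}\,(e_j-e_i)\cdot J\bar\sigma(q,i).
$$

Since $|(Jv)_j|\le2|v|q_j(1-q_j)$ and $T$ is symmetric, the sum has modulus at most $4\sup|\bar\sigma|\sum_{i\ne j}T_{ij}q_i(1-q_i)$. With $-e_i$ in place of $\bar\sigma(q,i)$, the sum is at least $\sum_{i\ne j}T_{ij}q_i(1-q_i)$. That choice is the gradient of $H=1-q_y$, to which (9) applies with $\Lambda=1$. The extra term is thus $o(\Omega/\beta+\beta^{-2})$, and (9) absorbs it. ∎

### A.3 Growth of coldness

Put $\gamma_\ell=3^{-(k-\ell+1)}$ for plain SGD and $\gamma_\ell=1/3$ for clipped SGD. Let $\alpha_\ell=(1-\gamma_\ell)/2$. For the layer under study, let $a=0$ if it is terminal and $a=\alpha_{\ell+1}$ otherwise. Then

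$$
3\alpha=1+a,\qquad a<\alpha<1/2,\qquad\gamma=\alpha-a .
$$

We call the layer **steady** if $\beta(t)\asymp t^\alpha$ and $\beta(t')/\beta(t)\to1$ whenever $t\to\infty$ and $t'/t\to1$.

**Proposition 1 (Terminal layers).** *The following hold almost surely for a terminal layer.*

*(a) If the weights are eventually regular, then $\beta\lesssim t^{1/3}$. If also $\beta\gtrsim t^{1/3}$, the layer is steady. This remains true for bounded learning rates chosen from the past.*

*(b) On $\mathcal C$, we have $\beta\gtrsim t^{1/3}$.*

*Proof.* (a) Let $Y=(1+\beta^2)^{3/2}$. One step changes $\beta^2$ by $-2\eta\langle W,G\rangle+\eta^2\|G\|^2$, so it changes $Y$ by at most $C\bar\beta(N(G)+N(G)^3)$. By Lemma 3(b), this change has conditional absolute mean at most $C$ and second moment at most $C\bar\beta$. The first part of (T2) gives $Y=o(t^{3/2})$, so $\bar\beta\lesssim t^{1/2}$. The second part, with $n_t=t$, then shows that the martingale part of $Y$ is $o(t)$. Thus $Y=\sum^tO(1)+o(t)$, which gives both claims.

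(b) By Lemma 2, on $\mathcal C$ all $\theta_j\to0$ and all $\beta_j\to\infty$. Call a step *bad* if $\ell>1$ and $\beta_{\ell-1}<\beta^{1/2}$. We claim that

$$
\sum_{t\text{ bad}}\bar\beta(t)^{-2}<\infty.\tag{10}
$$

For clipped SGD we argue by induction on $\ell$. Then $\beta_{\ell-1}\gtrsim t^{1/3}\gtrsim\beta$, and only finitely many steps are bad. For plain SGD we have $\ell=k$. A kick to layer $k-1$ at a late bad step leaves $\sin\theta_{k-1}\ge c$, so this happens only finitely often on $\mathcal C$. Its conditional probability is at least $c/\beta^2$ by Lemma 4, and (T1) gives (10).

Let $\Gamma(W)$ be the distance from $W$ to the disc $\{U'\perp W^*:\|U'\|\le R\}$, where $R$ is a large constant. This function is convex, and $\beta-R\le\Gamma\le\beta$. With $\nu=\min(1,R/\|U\|)$,

$$
\Gamma\,\nabla\Gamma=W-\nu U=(1-\nu)W+\nu bW^* .
$$

By convexity, a step increases $\Gamma$ by at least $X_t=-\eta\langle\nabla\Gamma,G\rangle$. At late times $|X_t|\le CN(G)/\beta$, so $\mathbb E_t|X_t|\le C\beta^{-2}$ and $\mathbb E_tX_t^2\le C\beta^{-3}$. If the step is not bad, Lemmas 3(a) and 5(a) give

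$$
\mathbb E_tX_t\ge\frac\eta{\Gamma\beta}\Big(c\nu(1+\|U\|)-C(1-\nu)\Big).
$$

The constants here do not depend on $R$, so for large $R$ this is at least $c\beta^{-2}$. Apply (T2) with $n_t=\sum^t\bar\beta^{-2}$, and use (10). This gives $\Gamma\gtrsim n_t$, and $n_t\gtrsim t^{1/3}$ by (a). ∎

**Proposition 2 (Cascade).** *Consider plain SGD. Almost surely, if the weights are eventually regular and $\beta_k\asymp t^{1/3}$, then every layer is steady and $\sum_t\|G_\ell-\hat G_\ell\|<\infty$.*

*Proof.* We use downward induction, with Proposition 1(a) as the base case. Fix $\ell<k$ and put

$$
Q_t=\eta^2\sum\nolimits^t\|G\|^2,\qquad A_t=\sum_{t'\le t}\frac{(t')^a}{\bar\beta(t')},\qquad n_t=A_t+t^{2\alpha}.
$$

*Lower bound.* Since $n_t\le2t^2$, Lemma 3(a) gives

$$
\mathbb E_t|\langle W,G\rangle|\lesssim t^{-a}(A_t-A_{t-1})\lesssim n_t^{-a/2}(n_t-n_{t-1}).
$$

By (T2), $\beta(t+1)^2=Q_t+o(n_t)$.

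Let $X_t=t^{2a}$ if step $t$ is a kick, and $X_t=0$ otherwise. By Lemma 4,

$$
\mathbb E_tX_t\asymp A_t-A_{t-1},\qquad\mathbb E_tX_t^2\lesssim n_t^{a/\alpha}(n_t-n_{t-1}).
$$

As $a<\alpha$, (T2) applies. Since $Q_t\gtrsim\sum^tX$, it gives $A_t\lesssim Q_t+t^{2\alpha}$. Consequently,

$$
\beta(t+1)^2=Q_t+o(Q_t+t^{2\alpha}).\tag{11}
$$

Suppose $Q_t/t^{2\alpha}\to0$ along a subsequence. Since $Q$ is non-decreasing, (11) gives $\max_{t'\le t}\bar\beta(t')=o(t^\alpha)$ along it. Then $A_t/t^{2\alpha}\to\infty$, because $1+a-\alpha=2\alpha$. This contradicts $A_t\lesssim Q_t+t^{2\alpha}$. Hence $Q_t\gtrsim t^{2\alpha}$ and $\beta\gtrsim t^\alpha$.

*Triple ties.* For $\ell=k-1$ we have $G=\hat G$. For $\ell\le k-2$, the bound in Lemma 3(c) now decays with exponent at least

$$
\frac{13}{27}+\frac34\Big(\frac49+\frac13\Big)=\frac{115}{108}>1 .
$$

By (T1), $\sum\|G-\hat G\|^{1/4}<\infty$, and so $\sum\|G-\hat G\|<\infty$.

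*Upper bound.* Lemma 3(b) gives

$$
\mathbb E_t\|\hat G\|^2\lesssim t^{2\alpha-1},\qquad\mathbb E_t\|\hat G\|^4\lesssim t^{4\alpha-1-2\gamma}.\tag{12}
$$

Apply (T2) to $\|\hat G\|^2$ with normalizer $t^{2\alpha}$. Passing from $\hat G$ to $G$ changes the sum by $O(t^\alpha)$, by Cauchy–Schwarz. Therefore $Q_t=\sum_{t'\le t}O((t')^{2\alpha-1})+o(t^{2\alpha})$. Together with (11), this shows that the layer is steady. ∎

### A.4 Loss scaling

**Theorem 1 (Exponents at every depth).** *Take either model, any reasonable loss, any $\eta>0$ and $B\ge1$, and any initialization. Let $\gamma_\ell=3^{-(k-\ell+1)}$ for plain SGD and $\gamma_\ell=1/3$ for clipped SGD. Almost surely on $\mathcal C$, every layer satisfies*

$$
\beta_\ell(t)\asymp t^{(1-\gamma_\ell)/2},\qquad\frac1t\sum_{t'\le t}x_\ell(t')\asymp t^{-\gamma_\ell},\qquad x_\ell(t)\le t^{-\gamma_\ell+o(1)} .
$$

*The loss satisfies*

$$
\frac1t\sum_{t'\le t}L(t')\asymp t^{-\gamma_1},\qquad L(t)\le t^{-\gamma_1+o(1)} .
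$$

*Moreover, there is a random $c_0>0$ such that, for all large $t$, at least $c_0t$ steps $t'\le t$ have $L(t')\ge c_0t^{-\gamma_1}$.*

*Proof.* Propositions 1 and 2 give the coldness. In particular, Lemma 5(a) applies to every layer at all late steps. By Lemma 2, it suffices to prove the remaining claims for the layer errors.

*Time average.* Put $S_t=\sum^tx/\bar\beta$. By (6) and Lemma 3(b),

$$
\mathbb E_t\langle W^*,\hat G\rangle^2\lesssim x^2t^a/\beta\lesssim t^a(S_t-S_{t-1}).
$$

Since $a<\alpha$, (T2) applies with $n_t=S_t+t^\alpha$. As $G-\hat G$ is summable, we get

$$
b(t+1)=\eta\sum\nolimits^t\mu+o(S_t+t^\alpha).
$$

We have $b\asymp t^\alpha$ and $\sum^t\bar\beta^{-2}\lesssim t^{1-2\alpha}\le t^\alpha$. The two bounds of Lemma 5(a) therefore give $S_t\asymp t^\alpha$.

It follows that $\sum^tx\lesssim t^\alpha S_t\lesssim t^{2\alpha}$. For a small random $\varepsilon>0$ we also have $S_{\lfloor\varepsilon t\rfloor}\le S_t/2$ at large $t$, and so

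$$
\sum_{\varepsilon t<t'\le t}x(t')\gtrsim t^{2\alpha}=t^{1-\gamma}.\tag{13}
$$

*Bound at every step.* Let $\tilde U$ evolve like $U$, but with increments $-\eta\hat G$ projected orthogonally to $W^*$. Then $\tilde U-U=O(1)$. Put $u=\|\tilde U\|$. By Lemmas 3(b) and 5(a),

$$
\mathbb E_t\langle\tilde U,\hat G\rangle=\mathbb E_t\langle W,\hat G\rangle+b\mu+O(1/\beta)\ge\frac{cu-O(1)}\beta .
$$

For an integer $p\ge1$, the second-order Taylor remainder in a step of $u^{2p}$ is at most $C_p(u^{2p-2}\|\hat G\|^2+\|\hat G\|^{2p})$. Lemma 3(b) and Young's inequality give

$$
\mathbb E_t\,u(t+1)^{2p}-u(t)^{2p}\le\frac{-cu(t)^{2p-1}+O(t^{(2p-1)a})}\beta .\tag{14}
$$

By (T3), $u^{2p}/t^{2pa+2}$ converges, so $u\lesssim t^{a+1/p}$ for every $p$. Since $x\lesssim(1+u)/\beta$, we obtain $x\le t^{-\gamma+o(1)}$.

*Positive fraction of steps.* The increments of $u^4$ now have conditional second moment at most $t^{7a-\alpha+o(1)}$. Since $a+\alpha<1$, (T2) applies with $n_t=t^{1+3a-\alpha}$. Summing (14) for $p=2$ gives $\sum^tu^3\lesssim t^{1+3a}$. On the window $(\varepsilon t,t]$, the mean of $x^3$ is thus $O(t^{-3\gamma})$, while the mean of $x$ is $\gtrsim t^{-\gamma}$ by (13). Hölder's inequality shows that $x\gtrsim t^{-\gamma}$ on a positive fraction of this window. ∎

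### A.5 Convergence

**Theorem 2 (Convergence).** *The following hold for both plain and clipped SGD.*

*(a) In the setting of Theorem 1, for every $\varepsilon>0$ there is an initialization with $\mathbb P(\mathcal C)\ge1-\varepsilon$.*

*(b) In the tied model with MSE, if $\kappa=\eta(n-2)/B$ exceeds a constant depending only on $d$, then $\mathbb P(\mathcal C)=1$ for every initialization.*

*Proof of (a).* Consider an auxiliary process started at a large time $t_0$. It follows SGD, except that $W_\ell$ is reset to $\max(\beta_\ell,t^{1/4})W_\ell^*$ whenever $\beta_\ell<t^{1/4}$ or $\theta_\ell$ exceeds a small constant. Its weights are always regular and meet the smallness condition of Lemma 5(a). We check that the earlier arguments apply to it.

1. In Proposition 1(a), sum the increments of $Y$ from the last reset that raised the norm, at which $Y=O(t^{3/4})$. This gives $\beta\lesssim t^{1/3}$ in terminal layers. Hence only finitely many steps are bad.
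2. A reset does not decrease $\Gamma$. The proof of Proposition 1(b) thus gives $\beta\gtrsim t^{1/3}$, and resets eventually stop changing the norms of terminal layers.
3. In the lower bound of Proposition 2, add to $Q_t$ the increases of $\beta^2$ caused by resets. The proof is unchanged. Once $\beta\gtrsim t^\alpha$, these increases stop, and the rest of the proposition follows.
4. Set $\tilde U=0$ at each reset. This keeps $\tilde U-U$ bounded and can only decrease $u$. So (14) and (T3) give $\|U\|=o(\beta)$, including for the values just before resets.

The estimate (12) holds in every layer, so (T1) gives $\|G\|=o(\beta)$. A late step therefore cannot change the sign of $b$. It follows that almost surely there are finitely many resets and $L\to0$.

Choose $T$ such that no reset follows time $T$ with probability at least $1-\varepsilon$. SGD started from the auxiliary weights at time $T$ then converges with at least that probability. Some fixed value of those weights does at least as well.

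*Proof of (b).* We first treat the terminal layers, in decreasing order. The signal $\sigma$ is then either zero or, by Lemma 3(d) and induction, bounded and tending to zero in conditional probability.

We claim that eventually $\mathbb E_t|\delta|^2\ge c_d/\bar\beta$. With $v=q-e_y$, we have $\delta=2Jv+J\sigma$, and (4) gives $\sqrt2|Jv|\ge q_iq_j(v_i-v_j)^2$. If $\beta\ge1$, take the top two logits on the event that their gap is in $[1,2]$. If $\beta<1$, take $j=y$ on the event that all logits are in $[-1,1]$. In both cases $|Jv|\ge c_d$ with probability at least $c_d/\bar\beta$, which proves the claim.

There are at least $n-2$ orthonormal directions $A$ as in the proof of Lemma 4. Using these, together with (3) and (4), we eventually have

$$
\mathbb E_t\|G\|^2\ge\frac{c_d(n-2)}{B\bar\beta},\qquad\mathbb E_t|\langle W,G\rangle|\le\frac{C_d}{\bar\beta}.
$$

The function $Y=(1+\beta^2)^{3/2}$ is convex in $\beta^2$. For large $\kappa$ its drift is therefore at least $c_d\eta\kappa$. Its martingale part is $o(t)$, as in Proposition 1(a). So eventually

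$$
\beta^3\ge c_d\eta\kappa t,\qquad\eta\sum\nolimits^t\bar\beta^{-2}\le C_d\,\beta/\kappa .\tag{15}
$$

By Propositions 1(a) and 2, all layers are steady.

We now prove $\theta_\ell\to0$ by upward induction. By Lemma 2 and the induction hypothesis, $\mathbb E_t\cos\psi\to1$. Lemma 5(b) then gives $\mu\ge c\sin^d\theta/\beta-C/\beta^2$.

Put $S_t=\sum^t\sin^d\theta/\bar\beta$, and fix $0<\varepsilon<\gamma/d$. Since $\sin^2\theta\le t^{-2\varepsilon}+t^{d\varepsilon}\sin^d\theta$, (6) and Lemma 3(b) give

$$
\mathbb E_t\langle W^*,\hat G\rangle^2\lesssim t^{2\alpha-1-2\varepsilon}+t^{a+d\varepsilon}(S_t-S_{t-1}).
$$

By (T2), $b(t+1)=\eta\sum^t\mu+o(S_t+t^\alpha)$. Since $b\le\beta$, this forces $S_t\lesssim t^\alpha$, so the error term is $o(t^\alpha)$. Three consequences follow.

1. Eventually $b\ge-\beta/2$. In a terminal layer this follows from (15) for large $\kappa$. In the other layers $\alpha>1/3$, so $\sum^t\bar\beta^{-2}=o(\beta)$.
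2. If $t'\le t$ and $t'/t\to1$, then $b(t)\ge b(t')-o(t^\alpha)$.
3. We have $\sum^t\sin^d\theta\lesssim t^{2\alpha}$, with $2\alpha<1$.

By the third, we can choose $t'\in[t-t/\log t,\,t]$ with $\sin\theta(t')\to0$. By the first, $\theta(t')\to0$. The second and steadiness then give $\cos\theta(t)=b(t)/\beta(t)\to1$. Thus all $x_\ell\to0$, and $L\to0$ by Lemma 2. ∎

### A.6 Learning rate schedules

**Theorem 3 (No bounded schedule exceeds one quarter).** *Take either model with $k\ge2$, any reasonable loss, any fixed batch size and any initialization. Run plain SGD with learning rates $\eta_{\ell,t}\in[0,\eta]$ that may depend on all earlier batches. Then almost surely*

$$
\limsup_{t\to\infty}t^\gamma L(t)=\infty\qquad\text{for every }\gamma>1/4 .
$$

*Proof.* It suffices to show that $L=o(t^{-\gamma})$ has probability zero for each rational $\gamma>1/4$. On that event, Lemma 2 gives $\theta_j=o(t^{-\gamma})$ and eventually $\beta_j\ge t^\gamma$ for all $j$. Proposition 1(a) gives $\beta_k\lesssim t^{1/3}$. We study layer $k-1$ and write $\eta_t$ for its learning rate.

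Call a step *large* if $\eta_t\beta_k\ge t^{-\gamma}\beta$. A kick at a large step leaves

$$
\sin\theta(t+1)\ge\frac{c\eta_t\beta_k}{\beta+C\eta_t\beta_k}\ge ct^{-\gamma}.
$$

This happens only finitely often. By Lemma 4 and (T1), the sum of $1/(\bar\beta\bar\beta_k)$ over large steps is finite.

By (6) and Lemma 3(a), at late steps

$$
t^{-\gamma}\,\mathbb E_t|b(t+1)-b(t)|\le Ct^{-2\gamma}\eta_t/\beta .
$$

At a large step the right side is $O(1/(\beta\beta_k))$, because $\beta_k\lesssim t^{2\gamma}$. At any other step it is at most $Ct^{-3\gamma}/\beta_k\le Ct^{-4\gamma}$. Both bounds are summable, so (T2) gives $b=o(t^\gamma)$. This contradicts $b=\beta\cos\theta\ge t^\gamma/2$ for large $t$. ∎
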